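\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of the Rank Transform in Copula Active Subspaces:\\
Exact Limit, Rate in the Rank, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

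\begin{abstract}
The Copula Active Subspaces (\textsc{Cas}) method Gaussianizes each coordinate
of a noise law and then retains a linear subspace. We determine the error that
the first step causes in the second when the law is exactly reducible in latent
coordinates. The latent vector is standard Gaussian outside an $r$-dimensional
subspace of $\RR^d$, and its Fisher information relative to the standard
Gaussian is at most $L$. We fix $r$, draw the latent subspace uniformly, and let
$d\to\infty$ with $L$ bounded away from zero and $L=o(d)$. At each fixed retained
rank $R$, the worst-case KL projection error of the best subspace is
$(\frac12+o(1))Lw_R$, where $w_R$ is a mean-square width of the clipped ridge
functions on $\RR^r$. This width has order $R^{-3/r}$, so no fixed rank restores
exactness. The cause is that the rank transform acts, to leading order, by
clipping the latent signal at $\sqrt{2\log(d/L)}$. Any other prescribed marginals
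with finite variance and entropy leave at least a quarter of this worst-case
error. For fixed $L$, fitting the mean and covariance of the Gaussian reference
lowers it by a factor of at most $1+L/(R+1)$. At the leading eigenspace of the
exact copula score covariance, the worst-case error is $(\frac12+o(1))L$ for every
rank $R=o(d)$, the same as for the product of the marginals.
\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:intro}

A reduced model of observation noise is accurate only if the dependence is
low-dimensional in the coordinates where the reduction is made. The \textsc{Cas}
method of Chen and van Leeuwen \cite{CAS1,CAS2} obtains these coordinates from
the rank transform, which gives the transformed noise $Z$ standard Gaussian
marginals. It then keeps the law of $B^\top Z$, for a matrix $B$ with $R$
orthonormal columns, and treats the other directions as independent standard
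Gaussians. The resulting projection error is
\begin{equation}
  \cE(Z;B)\;=\;\EE\bigl[\DKL(\pi_{B_\perp^\top Z\mid B^\top Z}\,\|\,\gamma_{d-R})\bigr].
  \label{eq:target}
\end{equation}
At the estimated basis, this is the term $\cE_{\rm proj}$ in the error
decomposition of \cite{CAS2}.

The three examples of \cite{CAS2} are built by randomly rotating four coupled
coordinates together with independent Gaussian ones. A rank-four reduction is
therefore exact before the rank transform. The authors observe that it is no
longer exact afterwards, and they find that $\cE_{\rm proj}$ dominates the other
errors once the sample has $12{,}500$ points. They bound this term by the trailing
eigenvalues of the copula score covariance. That bound does not say how much
error the transform can create, or how much additional rank removes it.

We answer both questions as $d\to\infty$, for latent laws of fixed rank $r$ whose
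relative Fisher information is at most $L$, with $L$ bounded away from zero and
$L=o(d)$. The rescaled rows of the latent basis are assumed to have a limiting
distribution. The rank transform then clips the latent signal and leaves the
Gaussian part unchanged, up to a negligible error (Proposition~\ref{prop:clip}).
A clipped signal does not stay in a subspace of dimension $r$.
Theorem~\ref{thm:limit} gives the exact limit of the worst-case error
\eqref{eq:target}, minimized over $B$ at fixed $R$. For a uniformly random latent
subspace the error has order $LR^{-3/r}$ (Theorem~\ref{thm:width}). A limiting
error of $\delta L$ thus requires a rank of order $\delta^{-r/3}$, although rank
$r$ gives zero error in the latent coordinates. One noise law satisfies the lower
bound at all bases simultaneously. The bound therefore applies to every
multi-index set, regularizer and sample size.

Section~\ref{sec:sharp} shows that other prescribed marginals, or a fitted
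Gaussian reference at fixed $L$, can lower the worst-case error by a constant
factor at most. Section~\ref{sec:score} treats the subspace that \textsc{Cas} is
designed to estimate. For generic latent bases and every rank $o(d)$, its
worst-case error is asymptotically that of discarding all dependence.

The upper bounds used in \cite{CAS1,CAS2} come from certified dimension reduction
\cite{Zahm}. Li et al.\ \cite{Li} sharpen them and add lower bounds at a given
basis in terms of the mean and covariance. These results concern one law in fixed
coordinates. To our knowledge, the loss caused by the change to rank coordinates
has not been bounded in either direction. Our latent model is a form of
non-Gaussian component analysis \cite{Blanchard}. Feldman \cite{Feldman} shows that
a spike with uniformly small entries can still be recovered after a fixed
entrywise map. Here the map depends on the law, and the loss comes from rare large
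entries. The clipping level is the threshold of sparse normal-means estimation
\cite{DJ}, and mixtures with a rare distant component are known near-extremizers
of the log-Sobolev inequality \cite{ELS}. The exponent $3/r$ is the one found by
Siegel and Xu \cite{SX} for the squared Kolmogorov widths of shallow ReLU networks
on a bounded domain. Our contribution is the identification of the copula
projection error with such a width, together with the results of
Sections~\ref{sec:sharp} and~\ref{sec:score}.

Section~\ref{sec:model} defines the latent model. The proofs are in the
appendices.

% =====================================================================
\section{The latent model and its rank transform}
\label{sec:model}

Let $\gamma_k$ be the standard Gaussian density on $\RR^k$, with $\phi:=\gamma_1$
and distribution function $\Phi$. A random vector $Y\in\RR^k$ has law $\pi_Y$,
differential entropy $h(Y)$ and Fisher information
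$J(Y):=\EE|\nabla\log\pi_Y(Y)|^2$. We write $|\cdot|$ for the Euclidean norm,
$\|Y\|^2:=\EE|Y|^2$, and
\begin{equation}
  D(Y):=\DKL(\pi_Y\,\|\,\gamma_k)=\tfrac k2\log2\pi+\tfrac12\|Y\|^2-h(Y).
  \label{eq:D}
\end{equation}
The second-moment matrix of $\nabla\log(\pi_Y/\gamma_k)(Y)$ is denoted by $C_Y$.

Let $\St(R,\RR^d)$ be the set of $d\times R$ matrices with orthonormal columns.
For $B$ in this set, $B_\perp$ is an orthonormal completion and $Q:=I-BB^\top$.
Define $\cE(Y;B)$ as in \eqref{eq:target}. It is the smallest divergence from
$\pi_Y$ to a probability density of the form $g(B^\top y)\gamma_d(y)$. The chain
rule, for $D(Y)<\infty$, and the log-Sobolev bound \cite[Cor.~2.10]{Zahm}, for a
positive $C^1$ density, give
\begin{equation}
  \cE(Y;B)=D(Y)-D(B^\top Y),\qquad \cE(Y;B)\le\tfrac12\tr(QC_Y).
  \label{eq:lsi}
\end{equation}

Fix $r\ge1$ and $V\in\St(r,\RR^d)$. Let $\cU_L$ be the class of random vectors
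$U\in\RR^r$ with a positive $C^1$ density and $\tr C_U\le L$. The latent vector
and its rank transform are
\begin{equation}
  X:=VU+V_\perp W,\qquad Z_i:=\Phi^{-1}(F_i(X_i)),
  \label{eq:model}
\end{equation}
where $W\sim\gamma_{d-r}$ is independent of $U$ and $F_i$ is the distribution
function of $X_i$. The observed noise may be any strictly increasing componentwise
function of $X$, since this does not change $Z$. The matrix $C_X=VC_UV^\top$ has
rank at most $r$, and $\cE(X;V)=0$. The copula score covariance of \cite{CAS1} is
$C_Z$.

The quantity $D(Z)$ is the divergence from $\pi_X$ to the product of its
marginals. With the Gaussian log-Sobolev inequality \cite{Gross}, this gives
\begin{equation}
  \cE(Z;B)\;\le\;D(Z)=\textstyle\sum_ih(X_i)-h(X)\;\le\;D(X)\;\le\;L/2 .
  \label{eq:trivial}
\end{equation}
In particular $\|U\|<\infty$, and integration by parts shows that
\begin{equation}
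  \tr C_U=J(U)+\|U\|^2-2r.
  \label{eq:ibp}
\end{equation}
Centering $U$ therefore preserves the class $\cU_L$. It also leaves $Z$ unchanged.

\paragraph{Standing assumptions}
Both $V$ and $L$ depend on $d$, and limits are taken as $d\to\infty$. Let
$v_i\in\RR^r$ be the rows of $V$, let $a_i:=\sqrt d\,v_i$, and let
$\rho_d:=d^{-1}\sum_i\delta_{a_i}$. We assume \textup{(V)}: $\rho_d$ converges to a
law $\rho$ in the quadratic Wasserstein distance $W_2$. Then $|a|^2$ is uniformly
integrable under $\rho_d$, so $\mu:=\max_i|v_i|\to0$, and
$\int aa^\top d\rho=I$. We also assume \textup{(L)}: $\inf_dL>0$ and $L/d\to0$.

A uniformly random subspace has the basis $V=\Gamma(\Gamma^\top\Gamma)^{-1/2}$,
where the rows of $\Gamma$ are the first $d$ terms of an i.i.d.\ $\gamma_r$
sequence. By the law of large numbers, \textup{(V)} then holds almost surely with
$\rho=\gamma_r$.

Write $[x]_t:=\max(-t,\min(x,t))$ for clipping at level $t\in[0,\infty]$, applied
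componentwise to vectors. Set
\[
  \eps:=L/d,\qquad b:=\sqrt{2\log(1/\eps)} .
\]

\begin{proposition}[The rank transform clips the latent signal]
\label{prop:clip}
Assume \textup{(V)} and \textup{(L)}. Uniformly over centered $U\in\cU_L$,
\begin{align}
  \|Z-[VU]_b-V_\perp W\|^2&=o(L),\label{eq:clip}\\
  D(Z)&\le D(X)+\tfrac12\bigl(\|[VU]_b\|^2-\|VU\|^2\bigr)+o(L).\label{eq:clipD}
\end{align}
Suppose that $U=S+G_r$, where $S$ is centered, $\|S\|^2\le L$, and
$G_r\sim\gamma_r$ is independent of $S$. Then $U\in\cU_L$ and $X=VS+G$, with
$G\sim\gamma_d$ independent of $S$. Uniformly over such $S$,
\begin{equation}
  \|Z-[VS]_b-G\|^2=o(L).
  \label{eq:clipS}
\end{equation}
\end{proposition}

Appendix~\ref{app:clip} gives the proof. The squared error in \eqref{eq:clip} is
summed over all $d$ coordinates, and it tends to zero when $L$ is fixed. The level
$b$ does not depend on the latent law.

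% =====================================================================
\section{The projection error at the best subspace}
\label{sec:best}

\subsection{The exact limit}

The $i$th coordinate of $[Vu]_b$ is a clipped linear function of $a_i$. For
$\omega=(\theta,t)$ in $\Omega:=\mathbb S^{r-1}\times[0,\infty]$, define
$\varphi_\omega(a):=[\theta\cdot a]_t$. For a probability measure $\nu$ on
$\Omega$, set
\begin{equation}
  e_R(\nu,\rho):=\inf_{\substack{F\subset L^2(\rho)\\ \dim F\le R}}
  \int\dist(\varphi_\omega,F)^2\,\nu(d\omega),
  \qquad
  w_R(\rho):=\sup_\nu e_R(\nu,\rho).
  \label{eq:width}
\end{equation}
The infimum is over linear subspaces. By Ky Fan's principle it equals
$\sum_{j>R}\lambda_j(K_\nu)$, where
$K_\nu:=\int\varphi_\omega\otimes\varphi_\omega\,d\nu$ and the eigenvalues are in
decreasing order.

\begin{theorem}[Worst-case cost of the rank transform]
\label{thm:limit}
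Under \textup{(V)} and \textup{(L)}, for every fixed $R\ge1$,
\begin{equation}
  \lim_{d\to\infty}\;\frac1L\,\sup_{U\in\cU_L}\;\inf_{B\in\St(R,\RR^d)}\cE(Z;B)
  \;=\;\tfrac12\,w_R(\rho).
  \label{eq:limit}
\end{equation}
The limit is the same if $U$ is restricted to finite mixtures of Gaussians with
identity covariance.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The lower bound uses the following
\emph{contaminated law}. Given $\nu=\sum_{k=1}^n\nu_k\delta_{(\theta_k,t_k)}$ with
$0<t_k<\infty$, take $U=S+G_r$ with
\begin{equation}
  \Pr(S=u_k)=\Pr(S=-u_k)=\frac{p_k}2,\qquad
  u_k:=\frac{b\sqrt d}{t_k}\,\theta_k,\qquad
  p_k:=\frac{L\nu_k}{|u_k|^2},
  \label{eq:contam}
\end{equation}
and $S=0$ otherwise. Coinciding atoms are merged. The latent noise is then white,
except for a gross error that affects many coordinates at once. The probability of
this error has order $\eps/\log(1/\eps)$, which under \textup{(L)} may tend to
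zero arbitrarily slowly. These laws satisfy the regularity assumption of
\cite{CAS1} (Appendix~\ref{app:score}).

Large values of $U$ are necessary for an error of order $L$.

\begin{corollary}[Latent laws without gross errors]
\label{cor:light}
Under \textup{(V)} and \textup{(L)}, uniformly over centered $U\in\cU_L$,
\[
  \cE(Z;V)\le\tfrac12\,\EE\bigl[|U|^2\mathbf 1\{|U|>b/\mu\}\bigr]+o(L).
\]
In particular, $\cE(Z;V)\to0$ if the law of $U$ does not depend on $d$.
\end{corollary}

\subsection{The rate in the rank}

\begin{theorem}[Width for a uniformly random latent subspace]
\label{thm:width}
There are constants $c_r,c_r'>0$, depending only on $r$, such that for every
$R\ge1$,
\begin{equation}
  c_r\,R^{-3/r}\;\le\;w_R(\gamma_r)\;\le\;c_r'\,R^{-3/r}.
  \label{eq:rate}
\end{equation}
With $\tau:=1-2\phi(1)-(2\Phi(1)-1)^2>0.0499$, we also have
\begin{equation}
  w_R(\gamma_r)\;\ge\;\tau\left(1-\sqrt{\frac{15R}{r(r+2)(r+4)}}\right).
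  \label{eq:explicit}
\end{equation}
\end{theorem}

See Appendix~\ref{app:width} for the proof. The ranks used in \cite{CAS2} are
$r=R=4$, and for these values the limit in \eqref{eq:limit} exceeds $0.011$. For
general $r$ it exceeds $0.012$ at every rank $R\le r^3/60$. A fixed multiple of the
latent rank therefore does not make the error small.

% =====================================================================
\section{Persistence of the lower bound}
\label{sec:sharp}

Theorem~\ref{thm:limit} already allows the best basis and the best reduced
density. The marginals and the Gaussian reference are the two remaining choices in
the reduced model.

\paragraph{Other marginals}
The clipping occurs because Gaussian marginals leave no room for a gross error.
One could prescribe marginals with heavier tails and reduce the vector
$\Psi(Z):=(\Psi_i(Z_i))_{i\le d}$. Heavier tails, however, produce an error when
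the noise has independent coordinates. The next bound balances the two cases.

\begin{theorem}[Lower bound for prescribed marginals]
\label{thm:marg}
Assume \textup{(V)} and \textup{(L)}, and fix $R\ge1$. Let
$\Psi_1,\dots,\Psi_d$ be increasing functions with $D(\Psi_i(Z_i))<\infty$. They may
depend on $d$, $V$, $L$ and $R$, but not on the law of $U$. Then
\[
  \liminf_{d\to\infty}\;\frac1L\,\sup_{U\in\cU_L}\;\inf_{B\in\St(R,\RR^d)}
  \cE(\Psi(Z);B)\;\ge\;\tfrac18\,w_R(\rho).
\]
\end{theorem}

\paragraph{A fitted Gaussian reference}
Li et al.\ \cite{Li} also consider a reference Gaussian fitted to the target. Let
$\mathcal M_R$ be the set of probability densities
$g(B^\top z)\,\mathcal N(z;m,\Sigma)$, with arbitrary $B\in\St(R,\RR^d)$, $g\ge0$,
$m\in\RR^d$ and $\Sigma\succ0$. This set contains every nondegenerate Gaussian
copula as well as every rank-$R$ reduced model.

\begin{theorem}[Lower bound for fitted Gaussian references]
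\label{thm:ref}
Assume \textup{(V)}, and fix $L>0$ and $R\ge1$. Then
\[
  \liminf_{d\to\infty}\;\frac1L\,\sup_{U\in\cU_L}\;\inf_{q\in\mathcal M_R}
  \DKL(\pi_Z\,\|\,q)\;\ge\;\frac{w_R(\rho)}{2\,(1+L/(R+1))}.
\]
\end{theorem}

Appendix~\ref{app:sharp} proves both theorems. Theorem~\ref{thm:limit} supplies
the corresponding upper bounds, with $\Psi$ the identity and with the reference
$\gamma_d$. For a uniformly random latent subspace, the optimal rate remains
$R^{-3/r}$ in both settings. When $R\gg L$, the $d(d+3)/2$ additional parameters in
$\mathcal M_R$ do not even change the leading constant.

% =====================================================================
\section{The score-covariance subspace}
\label{sec:score}

The copula active subspace is spanned by a top-$R$ eigenbasis $V_R^C$ of $C_Z$. It
minimizes the trace bound in \eqref{eq:lsi}. In latent coordinates, the same rule
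gives zero error for $R\ge r$, and the trace bound certifies this. Both properties
can be lost entirely after the rank transform.

\begin{theorem}[Worst case at the copula active subspace]
\label{thm:score}
Suppose that the entries of the first column of $V$ are nonzero and have distinct
absolute values. Let $\cU_L'$ consist of the $U\in\cU_L$ with $\tr C_Z<\infty$.
For every $d\ge2$ and $L>0$,
\begin{equation}
  \sup_{U\in\cU_L'}\lambda_d(C_Z)=\infty .
  \label{eq:blowup}
\end{equation}
If \textup{(V)} and \textup{(L)} hold and $1\le R=o(d)$, then
\begin{equation}
  \lim_{d\to\infty}\;\frac1L\,\sup_{U\in\cU_L'}\cE(Z;V_R^C)\;=\;\tfrac12 .
  \label{eq:half}
\end{equation}
Both statements remain true if $U$ is restricted to Gaussian mixtures with five
components for which $C_X$ has rank one.
\end{theorem}

The hypothesis on $V$ holds almost surely for the random basis of
Section~\ref{sec:model}. The proof in Appendix~\ref{app:score} adds two very
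distant components to a contaminated law. They create deep valleys in each
marginal density, and the rank transform compresses each valley into a short
interval. The copula score is then large along coordinate axes, and these axes
displace the direction that carries the dependence.

By \eqref{eq:trivial}, the value $\frac12$ in \eqref{eq:half} is also the
worst-case limit for the product of the marginals. By \eqref{eq:blowup}, the trace
bound is unbounded over the class at every rank $R<d$. The same holds for the
sharper bound of \cite{Li} examined in \cite{CAS2},
\[
  J_{\rm hi}(B)=\tfrac12\bigl[\tr(B_\perp^\top\Cov(Z)B_\perp-I)
  +\log\det\bigl(B_\perp^\top(C_Z-\Cov(Z)+2I)B_\perp\bigr)\bigr].
\]
Indeed $\Cov(Z)\preceq dI$, so $\inf_BJ_{\rm hi}(B)\to\infty$ when
$\lambda_d(C_Z)\to\infty$ at fixed $d$. The error itself never exceeds $L/2$.

% =====================================================================
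\section{Limitations}
\label{sec:limitations}

\emph{Worst case and dimension.} The extremal laws depend on $d$, as
Corollary~\ref{cor:light} shows they must. We give no rate of convergence in $d$.
The results therefore do not predict the numerical errors reported in \cite{CAS2}
for $d=20$. The regime in which $L$ is proportional to $d$ is not covered.

\emph{Exact quantities.} We use the exact marginals and rank transform, as does
the definition of $\cE_{\rm proj}$. With estimated marginals, the total divergence
includes a further term that can be negative \cite{CAS2}.
Theorem~\ref{thm:score} concerns the exact matrix $C_Z$, whose large entries come
from very rare events. A fitted Hermite score need not reproduce them. The lower
bound in Theorem~\ref{thm:limit} applies to the fitted basis in either case.

\emph{Scope.} We do not know whether the constant $\frac18$ in
Theorem~\ref{thm:marg} is optimal. That theorem does not cover componentwise maps
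chosen from the joint noise law. It cannot do so, because the map that recovers
$X$ gives zero error.

% =====================================================================
\section{Conclusion}
\label{sec:conclusion}

Under \textup{(V)} and \textup{(L)}, the rank transform replaces a latent signal of
rank $r$ by its clipped version. The worst-case projection error at the best
subspace of fixed rank $R$ is $\frac12Lw_R(\rho)+o(L)$, and $w_R$ has order
$R^{-3/r}$ for a uniformly random latent subspace. Better subspace estimation
cannot remove this error. Other prescribed marginals, or a fitted Gaussian
reference at fixed $L$, gain a constant factor at most. Choosing the componentwise
maps together with the subspace is not subject to these lower bounds.

\appendix

% =====================================================================
\section{Proof of the clipping approximation}
\label{app:clip}

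We use Talagrand's inequality $W_2(\pi_Y,\gamma_1)^2\le2D(Y)$ \cite{Talagrand} and
the optimality of the increasing coupling on the line.

\begin{lemma}[One coordinate]
\label{lem:scalar}
Fix $A>0$. Let $S$ be a centered real random variable with $\|S\|^2\le A\eps$, and
let $G\sim\gamma_1$ be independent of $S$. Let $Z$ be the rank transform of
$X=S+G$. As $\eps\to0$, uniformly in $S$,
\begin{equation}
  \|Z-[S]_b-G\|^2=o(\eps),\qquad
  h(X)-h(G)\le\tfrac12\|[S]_b\|^2+o(\eps).
  \label{eq:scalar}
\end{equation}
For every centered $S$, the two left-hand sides are at most $4\|S\|^2$ and
$\frac12\|S\|^2$, respectively.
\end{lemma}

\begin{proof}
Put $Y:=S-[S]_b$, so that $Z-[S]_b-G=Y-(X-Z)$. We have
$\|X-Z\|=W_2(\pi_X,\gamma_1)\le\|S\|$ and $\|Y\|\le\|S\|$. Together with the
Gaussian maximum-entropy bound, this proves the last sentence.

\emph{A signal below the threshold.} Fix $\eta\in(0,1)$, and set
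$S':=[S]_{(1-\eta)b}$ and $\beta:=(1-\eta/2)b$. Since $S$ is centered,
$|\EE S'|\le\|S\|^2/((1-\eta)b)=O(\eps)$. The density $f$ of $S'+G$ satisfies
\[
  f(x)-\phi(x)=-\phi'(x)\,\EE S'
  +\EE\Bigl[S'^2\int_0^1(1-y)\,\phi''(x-yS')\,dy\Bigr].
\]
Hence $f-\phi$ is $O(\eps)$ in both $L^1$ and $L^\infty$. For $|x|>\beta$ we have
$|x-yS'|\ge\eta|x|/2$, and so $|f-\phi|(x)=O(\eps e^{-\eta^2x^2/16})$. The ratio
$\ell:=f/\phi=\EE e^{xS'-S'^2/2}$ is at most $e^{x^2/2}$. The function
$\ell\log\ell-\ell+1$ is bounded by $(\ell-1)^2$ and also by
$|\ell-1|(1+\log_+\ell)$. Therefore
\[
  D(S'+G)\le\int_{|x|\le\beta}\frac{(f-\phi)^2}{\phi}
  +\int_{|x|>\beta}\Bigl(1+\frac{x^2}2\Bigr)|f-\phi|
  =O\bigl(\eps^{2-(1-\eta/2)^2}\bigr)+o(\eps)=o(\eps).
\]
Pointwise, $|[S]_b-S'|\le\eta|S|$. Talagrand's inequality and the triangle
inequality for $W_2$ give
$\|X-Z\|\le\|S-S'\|+o(\sqrt\eps)\le\|Y\|+\eta\sqrt{A\eps}+o(\sqrt\eps)$. Since
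$\eta$ is arbitrary,
\begin{equation}
  \|X-Z\|\le\|Y\|+o(\sqrt\eps).
  \label{eq:norm}
\end{equation}

\emph{The excess over the threshold.} We have
$\EE[XY]=\EE[SY]=\|Y\|^2+b\,\EE|Y|$ and
$\EE[ZY]\le b\,\EE|Y|+\|(|Z|-b)_+\|\,\|Y\|$. Because $Z$ is standard Gaussian,
$\|(|Z|-b)_+\|^2\le4\phi(b)/b^3=o(\eps)$. Thus
$\EE[(X-Z)Y]\ge\|Y\|^2-o(\eps)$. Expanding $\|Y-(X-Z)\|^2$ and using
\eqref{eq:norm} proves the first part of \eqref{eq:scalar}.

\emph{The entropy.} Now take $\eta:=b^{-1/2}$ and the convex function
$k(x):=\frac{1-\eta}2(x^2-b^2)_+$. Then
\[
  \EE e^{k(G)}\le1+2\phi(b)\int_b^\infty e^{-\eta(x^2-b^2)/2}\,dx
  \le1+\frac{\eps}{\eta b}.
\]
The entropy of $X$ is at most its cross-entropy with the density
$\phi e^k/\EE e^{k(G)}$. Jensen's inequality gives $\EE k(X)\ge\EE k(S)$, and
$(S^2-b^2)_+=S^2-[S]_b^2$. Hence
\[
  h(X)-h(G)\le\tfrac12\|S\|^2-\EE k(S)+\frac\eps{\eta b}
  \le\tfrac12\|[S]_b\|^2+\frac{\eta A\eps}2+\frac\eps{\eta b}.
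\]
The last two terms are $o(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Write $(V_\perp W)_i=\sigma_iG_i$, with $\sigma_i^2=1-|v_i|^2$ and
$G_i\sim\gamma_1$. Then $Z_i$ is the rank transform of $S_i+G_i$, where
$S_i:=v_i\cdot U/\sigma_i$. By \eqref{eq:ibp} and \textup{(L)}, $\|U\|^2=O(L)$, so
$\|S_i\|^2=O(|a_i|^2\eps)$.

Apply \eqref{eq:scalar} to the rows with $|a_i|\le A$, and the last sentence of
Lemma~\ref{lem:scalar} to the others. The first group contributes a remainder
$d\,o(\eps)=o(L)$. The second contributes $O(L\int_{|a|>A}|a|^2d\rho_d)$. Letting
$A\to\infty$ after $d\to\infty$ and using \textup{(V)}, we obtain
\begin{gather*}
  \textstyle\sum_i\|Z_i-[S_i]_b-G_i\|^2=o(L),\\
  \textstyle\sum_i\bigl(h(S_i+G_i)-h(G_i)\bigr)
  \le\frac12\sum_i\|[S_i]_b\|^2+o(L).
\end{gather*}
Moreover, $\sum_i(1-\sigma_i)^2\le r\mu^2$ and
$\sum_i\|S_i-v_i\cdot U\|^2=O(\mu^4L)$. Clipping is $1$-Lipschitz, so the first
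line gives \eqref{eq:clip}. For \eqref{eq:clipD}, substitute the second line into
$D(Z)=\sum_ih(X_i)-h(X)$, using
\begin{gather*}
  h(X_i)=\log\sigma_i+h(S_i+G_i),\qquad \textstyle\sum_i\log\sigma_i\le-r/2,\\
  h(X)=\textstyle\sum_ih(G_i)+\frac12(\|VU\|^2-r)-D(X).
\end{gather*}

If $U=S+G_r$, then $\nabla\log(\pi_U/\gamma_r)(U)=\EE[S\mid U]$, and so
$\tr C_U\le\|S\|^2$. The same summation, applied to $X_i=v_i\cdot S+G_i$, proves
\eqref{eq:clipS}.
\end{proof}

% =====================================================================
\section{Proof of the exact limit}
\label{app:limit}

Define $y_\omega:=d^{-1/2}(\varphi_\omega(a_i))_{i\le d}\in\RR^d$. Its entries
satisfy $|y_{\omega,i}|\le|v_i\cdot\theta|$, so $|y_\omega|\le1$. For
$\theta\in\mathbb S^{r-1}$ and $u\ne0$,
\begin{equation}
  V\theta=y_{(\theta,\infty)},\qquad
  [Vu]_b=|u|\,y_{(u/|u|,\;b\sqrt d/|u|)} .
  \label{eq:y}
\end{equation}
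The infimum in \eqref{eq:width} is unchanged when $L^2(\rho)$ is embedded in a
larger Hilbert space, because $F$ can be projected back. Hence
$\inf_B\int|Qy_\omega|^2d\nu=e_R(\nu,\rho_d)$. Now embed $L^2(\rho_d)$ and
$L^2(\rho)$ in the $L^2$ space of an optimal coupling. Every $\varphi_\omega$ is
$1$-Lipschitz, so for all $\nu$,
\begin{equation}
  \bigl|e_R(\nu,\rho_d)^{1/2}-e_R(\nu,\rho)^{1/2}\bigr|\le W_2(\rho_d,\rho).
  \label{eq:cont}
\end{equation}
The map $\omega\mapsto\varphi_\omega$ is continuous from the compact set $\Omega$
to $L^2(\rho)$, by dominated convergence. The supremum in \eqref{eq:width} can
therefore be restricted to finitely supported $\nu$ whose atoms have
$0<t<\infty$.

\subsection{The lower bound}

The next lemma applies the lower bound by the mean, as in \cite{Li}, conditionally
on a mixture label.

\begin{lemma}
\label{lem:label}
Let $S$ take finitely many values and have Shannon entropy $H(S)$. Let
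$Y\in\RR^d$ be defined on the same probability space, with $\|Y\|<\infty$. For
every $B$, of any rank,
\[
  \cE(Y;B)\ge\tfrac12\|Q\,\EE[Y\mid S]\|^2-H(S).
\]
\end{lemma}

\begin{proof}
Let $Y':=B_\perp^\top Y$. Convexity of the divergence gives $\cE(Y;B)\ge D(Y')$.
The difference $\EE[\DKL(\pi_{Y'\mid S}\,\|\,\gamma_{d-R})]-D(Y')$ is the mutual
information of $S$ and $Y'$, which is at most $H(S)$. Finally, a law with mean $m$
has divergence at least $|m|^2/2$ from the standard Gaussian.
\end{proof}

Take $U=S+G_r$ as in Proposition~\ref{prop:clip}, with $S$ finitely valued. By
\eqref{eq:clipS},
\begin{equation}
  \|\EE[Z\mid S]-[VS]_b\|^2=o(L).
  \label{eq:condmean}
\end{equation}
Since $\|[VS]_b\|^2\le L$, Lemma~\ref{lem:label} gives, uniformly over $B$ and its
rank,
\begin{equation}
  \cE(Z;B)\ge\tfrac12\|Q[VS]_b\|^2-H(S)-o(L).
  \label{eq:lower}
\end{equation}
For the contaminated law \eqref{eq:contam}, $\|S\|^2=L$ and
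$p_k=\eps\nu_kt_k^2/b^2\to0$. The law is thus well defined for large $d$, and
$H(S)\to0$. By \eqref{eq:y},
\begin{equation}
  \EE\bigl[[VS]_b[VS]_b^\top\bigr]=L\int y_\omega y_\omega^\top\,d\nu .
  \label{eq:cov}
\end{equation}
Thus $\inf_B\cE(Z;B)\ge\frac L2e_R(\nu,\rho_d)-o(L)$. Using \eqref{eq:cont} and
taking the supremum over $\nu$ proves the lower bound in Theorem~\ref{thm:limit}.

\subsection{The upper bound}

We may assume that $U$ is centered. Write $M:=[VU]_b$ and $\kappa:=b/\mu$. Then
$\kappa\to\infty$, and $M=VU$ whenever $|U|\le\kappa$. All remainders below are
uniform over $U\in\cU_L$ and $B\in\St(R,\RR^d)$.

\emph{The retained second moment.} The vector $V_\perp W$ is centered and
independent of $U$, and $\|B^\top V_\perp W\|^2\le R$. By \eqref{eq:clip}, both
$\|B^\top Z\|^2$ and $\|B^\top X\|^2$ are $O(L)$, and
\begin{equation}
  \|B^\top Z\|^2-\|B^\top X\|^2=\|B^\top M\|^2-\|B^\top VU\|^2+o(L).
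  \label{eq:second}
\end{equation}

\emph{The retained entropy.} We claim that
\begin{equation}
  h(B^\top Z)\le h(B^\top X)+o(L).
  \label{eq:entropy}
\end{equation}
The score of $B^\top X$ is a conditional expectation of
$B^\top\nabla\log\pi_X(X)$. Hence $J(B^\top X)\le J(U)+R=O(L)$ by \eqref{eq:ibp}.
By passing to subsequences, it suffices to treat the case $L\to\infty$ and the
case of bounded $L$.

If $L\to\infty$, the maximum-entropy bound gives $h(B^\top Z)\le O(\log L)$.
Stam's inequality \cite{Stam}, $h(Y)\ge\frac R2\log(2\pi eR/J(Y))$ on $\RR^R$,
gives $h(B^\top X)\ge-O(\log L)$. This proves \eqref{eq:entropy} in the first case.

If $L$ is bounded, then \eqref{eq:clip} gives
$\EE|Z-X|\le o(1)+\EE[|U|\mathbf 1\{|U|>\kappa\}]=o(1)$. Fix $s>0$, and let
$G'\sim\gamma_R$ be independent of $X$. The densities of $B^\top Z+\sqrt s\,G'$ and
$B^\top X+\sqrt s\,G'$ are bounded by $(2\pi s)^{-R/2}$, and their difference is
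uniformly $O(\EE|Z-X|)$. Each density $p$ has a bounded second moment and satisfies
$|p\log p|(y)\le(c_s+|y|)p(y)+e^{-|y|/2}$ for a constant $c_s$. The entropy
integrals are therefore uniformly small outside a large ball, and their difference
on that ball tends to zero. Adding independent noise increases entropy. De
Bruijn's identity \cite{Stam} and the decrease of $J$ under convolution then give
\[
  h(B^\top Z)\le h(B^\top X+\sqrt s\,G')+o(1)
  \le h(B^\top X)+\tfrac s2J(B^\top X)+o(1).
\]
Letting $s\to0$ proves \eqref{eq:entropy} in the second case.

Combining \eqref{eq:D}, \eqref{eq:clipD}, \eqref{eq:second} and \eqref{eq:entropy}
with the identity in \eqref{eq:lsi} yields
\begin{equation}
  \cE(Z;B)\le\cE(X;B)+\tfrac12\bigl(\|QM\|^2-\|QVU\|^2\bigr)+o(L).
  \label{eq:compare}
\end{equation}
For $B=V$ we have $\cE(X;V)=0$ and $|QM|\le|U|\mathbf 1\{|U|>\kappa\}$. This
proves Corollary~\ref{cor:light}.

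\emph{The information in large values.} Fix a smooth $\chi_0:\RR^r\to[0,1]$ that
equals $0$ for $|u|\le\frac12$ and $1$ for $|u|\ge1$. Put $\chi:=\chi_0(U/\kappa)$
and $\zeta:=\nabla\log\pi_U(U)$. Then
\[
  C_U\succeq\EE[\chi\,(\zeta+U)(\zeta+U)^\top]
  \succeq\EE[\chi\,UU^\top]+\EE[\chi\,(\zeta U^\top+U\zeta^\top)].
\]
Both $\zeta$ and $U$ are square-integrable, so integration by parts gives
\[
  \EE[\chi\,\zeta_jU_k]
  =-\EE\bigl[\chi\,\delta_{jk}+(U_k/\kappa)\,\partial_j\chi_0(U/\kappa)\bigr]
  =O\bigl(\Pr(|U|\ge\kappa/2)\bigr)=O(L/\kappa^2).
\]
There is thus a number $0\le\delta=o(L)$ such that
$\Lambda:=C_U-\EE[\chi\,UU^\top]+\delta I\succeq0$.

\emph{Assembly.} Bound $\cE(X;B)$ in \eqref{eq:compare} by
$\frac12\tr(QVC_UV^\top)$. Since $\chi=1$ wherever $M\ne VU$,
\[
  2\,\cE(Z;B)\le\tr(QV\Lambda V^\top)+\EE\bigl[\chi\,|QM|^2\bigr]+o(L).
\]
Diagonalize $\Lambda$ and apply \eqref{eq:y}. The first two terms on the right
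become $\int|Qy_\omega|^2d\nu'$, for a positive measure $\nu'$ on $\Omega$ that
does not depend on $B$. Its mass is
$\tr\Lambda+\EE[\chi|U|^2]=\tr C_U+r\delta\le L+o(L)$. Minimizing over $B$ gives
$2\inf_B\cE(Z;B)\le L\,w_R(\rho_d)+o(L)$. By \eqref{eq:cont},
$w_R(\rho_d)\to w_R(\rho)$, which completes the proof of
Theorem~\ref{thm:limit}. \qed

% =====================================================================
\section{The width of the clipped ridge functions}
\label{app:width}

The results of \cite{SX} concern worst-case widths on a bounded domain. We prove
the version needed here directly. The Radon-transform identity in the lower bound
is of the kind used in \cite{Ongie}. Constants in this appendix depend only on
$r$, and $\|\cdot\|_2$ is the norm of $L^2(\RR^r,da)$.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{The upper bound.} Fix $n\ge1$. For $j=1,\dots,n$, divide the shell
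$\{j-1<|a|_\infty\le j\}$ into cubes of side $2^{j-n}$. The number of cubes is at
most $\sum_j(2j)^r2^{(n-j)r}=O(2^{nr})$. Let $F$ consist of the functions that are
affine on each cube and vanish outside $[-n,n]^r$.

The function $\varphi_{(\theta,t)}$ is affine on every cube that misses the
hyperplanes $\theta\cdot a=\pm t$. In the $j$th shell, the other cubes have total
volume $O(j^{r-1}2^{j-n})$. On each of them, the function is within
$\sqrt r\,2^{j-n}$ of a constant. Uniformly in $\omega$,
\[
  \dist(\varphi_\omega,F)^2
  \le O\Bigl(\sum_{j\le n}j^{r-1}8^{j-n}e^{-(j-1)^2/2}\Bigr)
  +\int_{|a|_\infty>n}|a|^2\gamma_r(a)\,da=O(8^{-n}).
\]
Choose the largest $n$ for which the bound $\dim F=O(2^{nr})$ is at most $R$. For
small $R$, use $w_R\le1$.

\emph{The lower bound.} Let $\nu$ be uniform on $\mathbb S^{r-1}\times[0,1]$. Let
$\psi$ be smooth, odd and supported in the unit ball, and set
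$f:=\Delta\psi/\gamma_r$. Its Radon transform
$P_\theta(t):=\int_{\theta\cdot a=t}\psi$ is odd in $t$ and supported in $[-1,1]$.
The second derivative of $s\mapsto[s]_t$ is $\delta_{-t}-\delta_t$, so
\[
  \langle f,\varphi_{(\theta,t)}\rangle_{L^2(\gamma_r)}
  =\int[s]_t\,P_\theta''(s)\,ds=-2P_\theta(t).
\]
The Fourier slice theorem, followed by Jensen's inequality for
$x\mapsto x^{-(r-1)/4}$, gives
\[
  \langle f,K_\nu f\rangle=c\int|\widehat\psi(\xi)|^2|\xi|^{1-r}\,d\xi
  \ge c'\,\|\psi\|_2^2
  \Bigl(\frac{\|\Delta\psi\|_2^2}{\|\psi\|_2^2}\Bigr)^{-(r-1)/4}.
\]
Choose $\delta\asymp R^{-1/r}$ and points $x_1,\dots,x_{2R}$ so that the $4R$ balls
of radius $\delta$ centered at $\pm x_k$ are disjoint and lie in the unit ball. Fix
a nonzero smooth radial $\psi_0$ supported in the unit ball. Let $\psi$ range over
the span of the functions
$\psi_0((a-x_k)/\delta)-\psi_0((a+x_k)/\delta)$. The supports are disjoint, so
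$\|f\|_{L^2(\gamma_r)}^2\asymp\|\Delta\psi\|_2^2\asymp\delta^{-4}\|\psi\|_2^2$.
Hence $\langle f,K_\nu f\rangle\ge c''\delta^{r+3}\|f\|_{L^2(\gamma_r)}^2$ on a
space of dimension $2R$. It follows that
$e_R(\nu,\gamma_r)\ge R\,\lambda_{2R}(K_\nu)\ge c''R\,\delta^{r+3}\asymp R^{-3/r}$.

\emph{The explicit bound.} Take $t=1$ and $\theta$ uniform. Let
$\widetilde\varphi_\theta$ be the component of $\varphi_{(\theta,1)}$ orthogonal to
the linear functions. This projection does not increase the infimum in
\eqref{eq:width}. Let $\alpha_n$ be the coefficients of the odd function
$[\,\cdot\,]_1$ in the orthonormal Hermite basis. Its squared norm is $1-2\phi(1)$,
and $\alpha_1=2\Phi(1)-1$. Therefore $\sum_{n\ge3}\alpha_n^2=\tau$ and
\[
  |\langle\widetilde\varphi_\theta,\widetilde\varphi_{\theta'}\rangle|
  =\Bigl|\sum_{n\ge3}\alpha_n^2(\theta\cdot\theta')^n\Bigr|
  \le\tau\,|\theta\cdot\theta'|^3 .
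\]
The operator $\EE[\widetilde\varphi_\theta\otimes\widetilde\varphi_\theta]$ has
trace $\tau$. Its squared Hilbert--Schmidt norm is at most
$\tau^2\,\EE\theta_1^6=15\tau^2/(r(r+2)(r+4))$. The sum of its $R$ largest
eigenvalues is at most $\sqrt R$ times that norm, which proves
\eqref{eq:explicit}.
\end{proof}

% =====================================================================
\section{Proofs for other marginals and references}
\label{app:sharp}

We use the entropy inequality of Zamir and Feder \cite{ZF} in the following form,
for which see also \cite{Rioul}. If $Y_1,\dots,Y_d$ are independent with finite
variances and entropies, and $B^\top B=I$, then
\begin{equation}
  h(B^\top Y)\ge\textstyle\sum_i(BB^\top)_{ii}\,h(Y_i).
  \label{eq:ZF}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
Suppose that $\sup_U\inf_B\cE(\Psi(Z);B)<\alpha L$ along a subsequence. Put
$m:=\EE\Psi(Z)$, $Y:=\Psi(Z)-m$ and $\Delta_i:=\|Y_i-Z_i\|^2$. Each $Z_i$ is
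standard Gaussian, so $m$ and $\Delta_i$ do not depend on the law of $U$.

\emph{Independent noise.} For $U\sim\gamma_r$, the $Y_i$ are independent. Choose
$B_0$ with $\cE(\Psi(Z);B_0)<\alpha L$, and let $\beta_i:=(B_0B_0^\top)_{ii}$, so
that $\sum_i\beta_i=R$. By \eqref{eq:D} and \eqref{eq:ZF},
$D(B_0^\top Y)\le\sum_i\beta_iD(Y_i)$. Restoring the mean $m$ adds a nonnegative
term to the projection error. Since $\Psi_i$ is increasing, Talagrand's inequality
gives $\Delta_i\le2D(Y_i)$. Therefore
\[
  \alpha L>D(Y)-D(B_0^\top Y)\ge\textstyle\sum_i(1-\beta_i)D(Y_i)
  \ge\frac12\sum_i(1-\beta_i)\Delta_i .
\]
Fix $\delta\in(0,1)$, and let $P$ project onto the coordinates with
$\beta_i\le\delta$. At most $R/\delta$ coordinates are removed. For every law of
$U$,
\begin{equation}
  \|P(Y-Z)\|^2\le2\alpha L/(1-\delta).
  \label{eq:close}
\end{equation}

\emph{Contaminated noise.} Now take the law \eqref{eq:contam} and a basis $B$ with
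$\cE(\Psi(Z);B)<\alpha L$. Let $Q'$ project onto the intersection of the ranges of
$P$ and $Q$. Then
\[
  |Q'y_\omega|=\dist(Py_\omega,\operatorname{span}PB)
  \ge\dist(y_\omega,\operatorname{span}PB)-\mu\sqrt{R/\delta}.
\]
By \eqref{eq:cov} and \eqref{eq:cont},
$\|Q'[VS]_b\|\ge\sqrt{L\,e_R(\nu,\rho)}-o(\sqrt L)$. Lemma~\ref{lem:label} and the
fact that $Y$ is centered give
\[
  \sqrt{2\alpha L+2H(S)}\ge\|Q'\,\EE[Y\mid S]\|
  \ge\|Q'[VS]_b\|-\|P(Y-Z)\|-o(\sqrt L),
\]
where the second step uses \eqref{eq:condmean}. Insert \eqref{eq:close}, divide by
$\sqrt L$, and let $d\to\infty$ and then $\delta\to0$. We obtain
$2\sqrt{2\alpha}\ge\sqrt{e_R(\nu,\rho)}$, and hence $\alpha\ge w_R(\rho)/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
Take the law \eqref{eq:contam} for a measure $\nu$ with $n$ atoms, and put
$K:=\int y_\omega y_\omega^\top d\nu$. Let $q\in\mathcal M_R$ have parameters $B$
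and $\Sigma$, and let $Q'$ project onto the orthogonal complement of
$\operatorname{span}\Sigma B$. For $d\ge n+R$, choose $E\in\St(n,\RR^d)$ whose span
lies in the range of $Q'$ and contains the $n$ vectors $Q'y_{(\theta_k,t_k)}$.

Since $E^\top\Sigma B=0$, the vectors $E^\top z$ and $B^\top z$ are independent
under $\mathcal N(m,\Sigma)$. Thus $E^\top z$ is Gaussian under $q$. Data
processing and minimization over Gaussian laws give
\[
  \DKL(\pi_Z\,\|\,q)\ge\tfrac12\log\det\bigl(2\pi e\Cov(E^\top Z)\bigr)-h(E^\top Z).
\]
Because $L$ is fixed, \eqref{eq:clipS} and \eqref{eq:cov} imply
$\Cov(E^\top Z)=I+L\,E^\top KE+o(1)$, uniformly in $E$. Conditioning on $S$ and
applying the maximum-entropy bound gives
\[
  h(E^\top Z)\le H(S)+h\bigl(E^\top(Z-[VS]_b)\bigr)\le\tfrac n2\log(2\pi e)+o(1).
\]
The matrices $E^\top KE$ and $Q'KQ'$ have the same nonzero eigenvalues, and
$\lambda_j(Q'KQ')\ge\lambda_{j+R}(K)$ by interlacing. Hence
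\[
  \DKL(\pi_Z\,\|\,q)\ge\tfrac12\textstyle\sum_{j>R}\log(1+L\lambda_j(K))-o(1).
\]
Since $\tr K\le1$, we have $\lambda_j(K)\le1/(R+1)$ for $j>R$. Use
$\log(1+x)\ge x/(1+x)$ and $\sum_{j>R}\lambda_j(K)=e_R(\nu,\rho_d)$. Letting
$d\to\infty$ and taking the supremum over $\nu$ proves the theorem.
\end{proof}

% =====================================================================
\section{The copula score of a Gaussian mixture}
\label{app:score}

Let $X=VS+G$, with $S$ finitely valued. Write $f_i$ for the density of $X_i$ and
$T_i:=\Phi^{-1}\circ F_i$. The log-copula is $\log\pi_X(x)-\sum_i\log f_i(x_i)$,
evaluated at $x_i=T_i^{-1}(z_i)$. Its gradient $\cS$ at $Z$ has components
\begin{equation}
  \cS_i=v_i\cdot\bigl(\EE[S\mid X]-\EE[S\mid X_i]\bigr)\,
  \frac{\phi(T_i(X_i))}{f_i(X_i)} .
  \label{eq:score}
\end{equation}
By the asymptotics of Mills' ratio, the last factor tends to $1$ in both tails.
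The score is therefore smooth and bounded, and the log-copula grows at most
linearly. In particular, $\tr C_Z<\infty$ and Assumption~2.1 of \cite{CAS1} holds.

\begin{lemma}[Two distant components]
\label{lem:valley}
Fix $d\ge2$, a unit vector $c$ with $c_1>\dots>c_d>0$, and numbers $u>0$ and
$p\in(0,\frac12)$. Let $X=\xi c+G$, with $\xi$ independent of $G\sim\gamma_d$.
Suppose that $\xi$ takes each of the values $\pm u$ with probability $p/2$, each of
the values $\pm s$ with probability $s^{-3}$, and the value $0$ otherwise. As
$s\to\infty$, $\lambda_d(C_Z)\to\infty$. For each $R<d$, the top-$R$ eigenprojector
of $C_Z$ converges to the projector onto the first $R$ coordinates.
\end{lemma}

\begin{proof}
Implicit constants may depend on $d$, $c$, $u$ and $p$, and $s$ is large.

\emph{The diagonal entries.} By \eqref{eq:score},
$(C_Z)_{ii}\le4s^2\int\phi(T_i)^2/f_i$. For $|x|\le c_is$, one of the component
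means $0,\pm c_is$ lies within $c_is/2$ of $x$, so
$f_i(x)\ge s^{-3}\phi(c_is/2)$. For $x>c_is$, we have $T_i(x)\ge x-c_is$ and
$f_i(x)\ge s^{-3}\phi(x-c_is)$, so the integrand is at most $s^3\phi(x-c_is)$. The
negative tail is symmetric. Hence
\begin{equation}
  (C_Z)_{ii}\le\exp\bigl(c_i^2s^2/8+O(s)\bigr).
  \label{eq:diag}
\end{equation}

\emph{The valley of one marginal.} Let $A_j$ be the set of $x$ with
$x_j-c_js/2\in[u+1,u+2]$ and $|x_i|\le1$ for $i\ne j$. The component $\xi=0$ gives
$\Pr(X\in A_j)\ge\exp(-c_j^2s^2/8-O(s))$.

Take $x\in A_j$. The point $x_j$ is within $c_js/2$ of $c_js$ and at least
$c_js/2+1$ from every other component mean. Given $X_j=x_j$, the odds of each other
value of $\xi$ against $s$ are at most $s^3e^{-c_js/2}$. Thus
$\EE[\xi\mid X_j=x_j]=s-o(1)$. Given $X=x$, the odds of $\pm s$ against $0$ are at
most
\[
  \exp\bigl(s|c\cdot x|-s^2/2\bigr)=\exp\bigl(-(1-c_j^2)s^2/2+O(s)\bigr).
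\]
Since $c_j<1$, we obtain $|\EE[\xi\mid X=x]|\le u+o(1)$.

Next, $\frac12\le F_j(x_j)\le1-s^{-3}/2$. The inequality
$\phi(z)\ge\sqrt{2/\pi}\,(1-\Phi(z))$ for $z\ge0$ gives
$\phi(T_j(x_j))\ge s^{-3}/3$. Also $f_j(x_j)\le\phi(c_js/2-u-2)$, whereas
$f_i(x_i)\ge\phi(1)/2$ for $i\ne j$. By \eqref{eq:score}, on the event
$X\in A_j$,
\[
  |\cS_j|\ge\exp\bigl(c_j^2s^2/8-O(s)\bigr),\qquad |\cS_i|=O(s)\quad(i\ne j).
\]
Every unit vector $z$ with $|z_j|\ge1/s$ therefore satisfies
\begin{equation}
  z^\top C_Z\,z\ge\EE\bigl[(z\cdot\cS)^2\mathbf 1\{X\in A_j\}\bigr]
  \ge\exp\bigl(c_j^2s^2/8-O(s)\bigr).
  \label{eq:quad}
\end{equation}

\emph{The spectrum.} Every unit vector has an entry of size at least $d^{-1/2}$, so
\eqref{eq:quad} gives $\lambda_d(C_Z)\to\infty$. The Courant--Fischer principle and
\eqref{eq:diag} give
\[
  \lambda_{R+1}(C_Z)\le\textstyle\sum_{i>R}(C_Z)_{ii}
  \le\exp\bigl(c_{R+1}^2s^2/8+O(s)\bigr).
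\]
A unit vector $z$ orthogonal to the top-$R$ eigenspace has
$z^\top C_Z\,z\le\lambda_{R+1}(C_Z)$. By \eqref{eq:quad}, $|z_j|<1/s$ for every
$j\le R$. Each of the first $R$ coordinate vectors is thus within $1/s$ of that
$R$-dimensional eigenspace, which proves the convergence of the projector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Let $\theta$ be the first coordinate vector of $\RR^r$ and $c:=V\theta$. After
permuting and reflecting the coordinates of $\RR^d$, we may assume that
$c_1>\dots>c_d>0$. Take $S=\xi\theta$, with $\xi$ as in Lemma~\ref{lem:valley}.
Then $C_X$ has rank one and $\|S\|^2=pu^2+2/s$. Any choice with $pu^2<L$ proves
\eqref{eq:blowup}.

The upper bound in \eqref{eq:half} is \eqref{eq:trivial}. For the lower bound, fix
$t\in(0,\infty)$ and $\eta\in(0,1)$. Set $u:=b\sqrt d/t$ and $p:=(1-\eta)L/u^2$, so
that $p\to0$. For each large $d$, choose $s\ge d$ so large that $2/s\le\eta L$ and
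the eigenprojector in Lemma~\ref{lem:valley} is within $1/d$ of its limit in
operator norm. Then $H(S)\to0$. Keeping only the atoms $\pm u$ in \eqref{eq:lower}
gives
\[
  \cE(Z;V_R^C)\ge\tfrac12(1-\eta)L
  \Bigl(|y_{(\theta,t)}|^2-\textstyle\sum_{i\le R}c_i^2\Bigr)-o(L).
\]
Since $R=o(d)$, uniform integrability gives $\sum_{i\le R}c_i^2\to0$. By
\textup{(V)}, $|y_{(\theta,t)}|^2\to\int[\theta\cdot a]_t^2\,d\rho$. This integral
tends to $1$ as $t\to\infty$, and $\eta$ is arbitrary.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Blanchard}
G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny, and K.-R. M\"uller,
\emph{In search of non-Gaussian components of a high-dimensional distribution},
J. Mach. Learn. Res., 7 (2006), pp.~247--282.

\bibitem{CAS1}
J.~Chen and P.~J. van Leeuwen, \emph{Copula Active Subspaces I: A score-covariance
method for reduced-order non-Gaussian density estimation}, arXiv:2609.36142, 2026.

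\bibitem{CAS2}
J.~Chen and P.~J. van Leeuwen, \emph{Copula Active Subspaces II: Error
decomposition, a posteriori estimation, and sharpness of the bounds},
arXiv:2610.14498, 2026.

\bibitem{DJ}
D.~L. Donoho and I.~M. Johnstone, \emph{Minimax risk over $\ell_p$-balls for
$\ell_q$-error}, Probab. Theory Related Fields, 99 (1994), pp.~277--303.

\bibitem{ELS}
R.~Eldan, J.~Lehec, and Y.~Shenfeld, \emph{Stability of the logarithmic Sobolev
inequality via the F\"ollmer process}, arXiv:1903.04522, 2019.

\bibitem{Feldman}
M.~J. Feldman, \emph{Spectral properties of elementwise-transformed spiked
matrices}, arXiv:2311.02040, 2023.

\bibitem{Gross}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math., 97 (1975),
pp.~1061--1083.

\bibitem{Li}
M.~T.~C. Li, T.~Cui, F.~Li, Y.~Marzouk, and O.~Zahm, \emph{Sharp detection of
low-dimensional structure in probability measures via dimensional logarithmic
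Sobolev inequalities}, arXiv:2406.13036, 2024.

\bibitem{Ongie}
G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro, \emph{A function space view of
bounded norm infinite width ReLU nets: The multivariate case}, in International
Conference on Learning Representations, 2020.

\bibitem{Rioul}
O.~Rioul, \emph{Information theoretic proofs of entropy power inequalities},
IEEE Trans. Inform. Theory, 57 (2011), pp.~33--55.

\bibitem{SX}
J.~W. Siegel and J.~Xu, \emph{Sharp bounds on the approximation rates, metric
entropy, and $n$-widths of shallow neural networks}, arXiv:2101.12365, 2021.

\bibitem{Stam}
A.~J. Stam, \emph{Some inequalities satisfied by the quantities of information of
Fisher and Shannon}, Inform. and Control, 2 (1959), pp.~101--112.

\bibitem{Talagrand}
M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures},
Geom. Funct. Anal., 6 (1996), pp.~587--600.

\bibitem{Zahm}
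O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk, \emph{Certified dimension
reduction in nonlinear Bayesian inverse problems}, Math. Comp., 91 (2022),
pp.~1789--1835.

\bibitem{ZF}
R.~Zamir and M.~Feder, \emph{A generalization of the entropy power inequality with
applications}, IEEE Trans. Inform. Theory, 39 (1993), pp.~1723--1728.

\end{thebibliography}

\end{document}
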